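# Borrowing Trouble: Priority Lists & Lost Riders in Rideshare

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rider's own location has no driver, a platform can search nearby locations in some order. We ask how much this helps a fleet of $m$ drivers facing balanced demand. For every network and every such policy, a graph contraction computes an integer $d$. The stationary fraction of lost riders is $\Theta(\log^{d-1}m/m)$ if $d\ge1$, and $O(m^{-1-\eta})$ for some $\eta>0$ if $d=0$. On a rectangular grid, no fixed compass order improves on the $\Theta(1/m)$ loss of never searching. With a hot spot, searching clockwise can be worse by a factor of order $\log^4m$, and this is tight. A fresh random order always gains a power of $m$. For uniform arrivals on a ring we find the exact power, which is irrational.

## 1 Introduction

A rider who finds no driver at her location can often be served from an adjacent one. This saves one ride, but it also changes where the fleet waits for later rides. Curry et al. [1] model this process as a Markov chain on a grid. Their policy RAND($\phi$) tries the rider's location and then its neighbors in an order $\phi$, which is clockwise in their experiments. Their policy NADAP(1) tries only the rider's location. They show that the revenue of both converges, and they evaluate the limit for NADAP under uniform arrivals.

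We ask what RAND($\phi$) gains by looking at the neighbors. With balanced demand and no borrowing, any $k<n$ of the $n$ locations are all empty with probability $\Theta(m^{-k})$. This suggests that each extra location searched saves a factor of $m$. However, borrowing makes locations run out together, and this can more than cancel the benefit.

**Our contributions.** First, we classify all policies that search a list of locations, on all networks with balanced demand (Theorem 1). The classification depends only on which requests are possible, and not on their probabilities. Second, we compute an exact decay exponent in a special case (Theorem 2), and show that local search never gives better than polynomial decay (Theorem 3). Finally, we apply the classification to the grid (Theorem 4), with the following results.

| Policy on a rectangular grid | Balanced demand | Loss |
|---|---|---|
| No borrowing (known) | any | $(n-1)/(m+n-1)$ |
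| Any fixed compass order | uniform | $\Theta(1/m)$ |
| Clockwise | hot spot, worst case | $\Theta(\log^4m/m)$ |
| Clockwise, $a$ rows | trips between neighbors | $\Omega(\log^{a-4}m/m)$ |
| Fresh random order | any | $O(m^{-1-\eta})$ |

## 2 Preliminaries

**List policies.** There are $m\ge1$ drivers on a set $\mathcal U$ of $n\ge2$ locations. A state $x$ records the number $x_w$ of drivers at each location $w$. For any vector, we write $x_A=\sum_{w\in A}x_w$.

Each round brings an independent *request* $(\sigma,v)$ from a fixed law. Here $\sigma=(\sigma_1,\dots,\sigma_k)$ is a list of distinct locations that begins with the *origin* $u=\sigma_1$, and $v$ is the *destination*. One driver moves to $v$ from the first nonempty location in $\sigma$. If there is none, the request is lost. We consider only requests of positive probability.

NADAP(1) uses the list $(u)$. RAND($\phi$) lists $u$ and then its neighbors. In general the list may be random and may depend on both ends of the trip.

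**Demand.** Let $p_{(u,v)}$ be the probability of origin $u$ and destination $v$. We assume that demand is *balanced*, meaning $\sum_vp_{(u,v)}=\sum_vp_{(v,u)}$ for all $u$. We also assume that the *demand graph* $\{(u,v):p_{(u,v)}>0\}$ is strongly connected.

**Objective.** Since the origin is tried first, a driver can be moved along any path of the demand graph. The chain is therefore irreducible. If $\pi^*$ is its stationary distribution, the *loss* is
$$\ell(m)=\sum_\sigma\Pr(\sigma)\,\pi^*(X_\sigma=0).$$
For positive fares, the long-run revenue per round falls short of that from serving everyone by $\Theta(\ell(m))$.

**Definition 1 (Exit).** Let $\emptyset\ne C\subsetneq\mathcal U$. For each request with origin in $C$, the first entry of $(\sigma_1,\dots,\sigma_k,v)$ outside $C$, if there is one, is an *exit* of $C$.

Every such $C$ has an exit, because the demand graph is strongly connected.

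**Definition 2 (Pool).** Start from the partition of $\mathcal U$ into singletons, and repeat the following stage until one part remains. Draw an arc $C\to C'$ whenever the part $C'$ contains an exit of the part $C$. Then merge each strongly connected component that has no outgoing arc into a single part. A *pool* is a set that is a part at some stage.

Every stage merges at least two parts, and the pools form a tree with root $\mathcal U$. By construction, **every exit of a pool lies in its parent**. For $A\neq\emptyset$, let $\bar A$ be the smallest pool containing $A$. The *depth* $d(A)$ is the number of pools other than $\mathcal U$ that contain $A$.

**Example.** Let the trips $1\to2$, $2\to1$, $2\to3$, $3\to2$ be equally likely, with lists $(1)$, $(2,1)$ and $(3)$. The exit of $\{1\}$ is $2$ and the exit of $\{2\}$ is $1$. So $\{1,2\}$ is a pool and $d(\{1\})=2$. Theorem 1 shows that letting location 2 borrow raises the loss from $2/(m+2)$ to $\Theta(\log m/m)$.

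## 3 Assumptions & Related Work

**Model assumptions.** As in [1, 3], the fleet is closed, trips are instantaneous, and requests are IID. Locations have no capacity limit, which is the case $c=m$ of [1]. Balance includes the uniform arrivals of [1], and it is what the static prices of [2, 14] produce. We fix the request law and let $m\to\infty$. Our constants depend on that law, and we do not estimate them.

**Related work.** Without borrowing, balanced demand makes $\pi^*$ uniform, so the loss is $(n-1)/(m+n-1)$. This underlies the pricing guarantees of Waserhole and Jost [14] and of Banerjee, Freund and Lykouris [2]. Elmachtoub and Shi [5] recently made those guarantees tight. All three rely on a product form, which borrowing in general destroys.

Borrowing turns the locations into coupled processors, solved for two queues by Fayolle and Iasnogorodski [6]. For semimartingale reflected Brownian motion, Reiman and Williams [12] show that boundary pushing does not charge intersections of faces. Proposition 1(i) below is a quantitative discrete relative of that fact. It also covers closed cycles of borrowing, which fall outside the semimartingale theory, as in generalized processor sharing [9, 11].

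Our contraction resembles Edmonds' branching algorithm [4] and the Freidlin–Wentzell hierarchy of cycles [7]. One step of the proof is Widman's hole-filling argument [15]. Theorem 2 uses the harmonic function of Varadhan and Williams [13], for a tandem diffusion of the kind studied by Harrison [8].

**Comparison with the closest work.** Banerjee, Kanoria and Qian [3] show that MaxWeight policies, which compare the numbers of drivers at nearby locations, have exponentially small loss under a Hall-type condition. They also show that state-independent policies do not. List policies lie between these classes, since they see only which locations are empty. To our knowledge, neither the criterion for beating $1/m$ nor the logarithmic penalties were known.

## 4 Dispatching Policies

**Theorem 1 (Main Theorem).** *There is $\eta>0$ such that, for every nonempty $A\subseteq\mathcal U$,*
$$\pi^*(X_A=0)=\begin{cases}\Theta\big((\log m)^{d(A)-1}/m\big)&\text{if }d(A)\ge1,\\ O(m^{-1-\eta})&\text{if }d(A)=0.\end{cases}$$
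*Hence $\ell(m)$ obeys the same estimates with $d=\max_\sigma d(\sigma)$ in place of $d(A)$.*

Informally, a pool acts as one location, because it rarely borrows from outside until it is almost empty. Near zero, its share of its parent's drivers then behaves like a uniform variable. A product of $d$ independent uniform variables has density of order $\log^{d-1}m$ at $1/m$.

**Local chains.** For nonempty $S\subseteq\mathcal U$, the *$S$-chain* on $\mathbb Z_+^S$ treats all locations outside $S$ as never empty. The $\mathcal U$-chain is the real system. Until a location $w\in S$ first becomes empty, the $S$-chain makes the same decisions as the $(S\setminus\{w\})$-chain.

The *server* $s$ of a request is the first nonempty entry of its list, or $v$ if the request is lost. Let $\mathbf e_w$ be the unit vectors, with $\mathbf e_w=0$ for $w\notin S$. One round changes the state by
$$\Delta X=\xi+\mathbf e_u-\mathbf e_s,\qquad \xi=\mathbf e_v-\mathbf e_u .$$
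By balance, the partial sums $M(t)$ of the vectors $\xi$ form a mean-zero random walk. By connectivity,
$$h(v)-h(u)\text{ has positive variance for every nonconstant }h:\mathcal U\to\mathbb R.\tag{1}$$
A round is a *leak* from $C\subseteq S$ if $u\in C$ and $s\notin C$. Then
$$\Delta X_C\le\xi_C+\mathbb 1(\text{leak from }C),\quad\text{with equality if }C=S.\tag{2}$$

For a function or event $f$ of the current state and request, let $N[f]$ be its expected sum over the first $T\ge1$ rounds. Put $L_C=N[\text{leak from }C]$. Constants in $\lesssim$ and $\asymp$ do not depend on $m$, $T$, the initial state, or the integer scales $r,R$, unless we say so.

We use four lemmas, whose proofs are deferred to Appendix A.

**Lemma 1.** *Let $S\ne\mathcal U$, let $C_1,\dots,C_k$ be the maximal pools contained in $S$, and let $C_0=\mathcal U\setminus S$. For $i\ge1$, draw $C_i\to C_j$ if $C_j$ contains an exit of $C_i$. Then every $C_i$ has a path to $C_0$.*

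**Lemma 2.** *Consider any $S$-chain and any nonempty $C\subseteq S$ with $C\neq\mathcal U$.*

- *(a) $\mathbb E\max_{t\le T}\|X(t)-X(0)\|_1\le K_0\sqrt T$ for a constant $K_0\geq1$.*
- *(b) $N[X_C\le r]\lesssim r(L_C+r)$ for $r\ge1$.*
- *(c) For each exit $q$ of $C$, $N[X_C\le R]\lesssim N[X_C=0,\,u\in C,\,s=q]+1$, with a constant depending on $R$.*

**Lemma 3.** *Consider any $S$-chain, any nonempty $C\subseteq S$, and $0\le f\le1$.*

- *(a) Let $0<\beta\le\frac12$. Suppose that for every $w\in C$, initial state and horizon $T$, the expected sum of $f$ before $w$ is first empty is $\lesssim T^\beta$. Then for $r\ge0$,*
$$N[f\,\mathbb 1(X_C\ge r)]\lesssim N[(1+r+X_C)^{2\beta-2}]+T^\beta .$$
- *(b) Let $1\le r\le R$ and let $f$ vanish unless $X_C\le r$. Suppose its expected sum over $R^2$ rounds is at most $\Phi$ from every state with $x_C\le r$. Then*
$$N[f]\lesssim\Phi\,\big(R^{-2}N[X_C\le2R]+1\big).$$

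**Lemma 4.** *Let $\langle y\rangle=\sqrt{1+|y|^2}$, and fix a bounded mean-zero random vector $\zeta$. Then*
$$\mathbb E\langle y+\zeta\rangle-\langle y\rangle\gtrsim\langle y\rangle^{-1}\,\mathbb E\big[|\zeta|^2-(\zeta\cdot y)^2/\langle y\rangle^2\big].$$
*The right side is $\gtrsim\langle y\rangle^{-1}$ if the covariance of $\zeta$ has rank at least two.*

### 4.1 Proof of Theorem 1

We first bound the time that local chains spend in corners, by induction on $|S|$. We then pass to stationarity and compare each pool with its parent.

**Proposition 1.** *There is $\beta\in(0,\frac12)$ such that every $S$-chain with $S\ne\mathcal U$ satisfies:*

- *(i) $N[X_A=0]\lesssim T^\beta$ whenever $A\subseteq S$ and $\bar A\not\subseteq S$;*
- *(ii) $L_C\lesssim\sqrt T$ for every maximal pool $C$ contained in $S$.*

The next lemma records what the induction hypothesis gives. It allows $S=\mathcal U$.

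**Lemma 5.** *Suppose (i) holds with exponent $\beta\in(0,\frac12)$ for all proper subsets of $S$. Put $\eta=1-2\beta$. The $S$-chain satisfies the following.*

- *(a) Let $A\subseteq C\subseteq S$, with $C=\bar A$ or $\bar A\not\subseteq S$. Then for $r\geq0$,*
$$N[X_A=0,\ X_C\ge r]\lesssim N[(1+r+X_C)^{-1-\eta}]+T^\beta .$$
- *(b) For a pool $C\subseteq S$ other than $\mathcal U$, the same bound holds for $N[\text{leak from }C,\ X_C\ge r]$.*
- *(c) For such a pool and any exit $q$ of it,*
$$L_C+N[(1+X_C)^{-1-\eta}]\lesssim N[X_C=0,\,u\in C,\,s=q]+T^\beta .$$

*Proof.* (a) We check the hypothesis of Lemma 3(a) for each $w\in C$. If $w\in A$, then $X_A>0$ until $w$ empties. Otherwise $A\subseteq S\setminus\{w\}$ and $\bar A\not\subseteq S\setminus\{w\}$, so (i) applies to the $(S\setminus\{w\})$-chain.

(b) In a leak from $C$, let $q$ be the first entry of $(\sigma_1,\dots,\sigma_k,v)$ outside $C$, and let $A$ be the set of earlier entries. Then $X_A=0$, $\bar A\subseteq C$, and $q$ is an exit of $\bar A$. If $\bar A\ne C$, the parent of $\bar A$ would be contained in $C$ and contain $q$, which is impossible. Thus
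$$\text{every leak from a pool }C\text{ has }X_A=0\text{ for some }A\text{ with }\bar A=C.\tag{3}$$
Now sum (a) over these sets $A$.

(c) Put $H=N[(1+X_C)^{-1-\eta}]$. By (b), $L_C\lesssim H+T^\beta$. By Lemma 2(b), states with $r<X_C\le2r$ contribute $\lesssim r^{-\eta}(L_C+r)$ to $H$. States with $X_C>\sqrt T$ contribute at most $T^{(1-\eta)/2}=T^\beta$. Summing over $r=R,2R,4R,\ldots\le\sqrt T$ gives
$$H\le N[X_C\le R]+K\big(R^{-\eta}H+T^\beta\big),$$
with $K$ independent of $R$. Fix $R$ with $KR^{-\eta}\le\frac12$ and apply Lemma 2(c). ∎

*Proof of Proposition 1.* Assume (i) for all proper subsets of $S$, with exponent $\beta$. For $|S|=1$ this is vacuous. We prove (ii), and then (i) with a larger exponent that is still below $\frac12$. This suffices, since there are finitely many sets $S$.

**Bounding the leaks.** Take $C_0,\dots,C_k$ from Lemma 1, and let $\delta_i$ be the distance from $C_i$ to $C_0$. For $i\ge1$, choose an exit $q_i$ of $C_i$ in a part at distance $\delta_i-1$. By Lemma 5(c), there is $\theta\in(0,1)$ with
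$$N[u\in C_i,\ s=q_i]\ge2\theta L_{C_i}-O(T^\beta)\qquad(1\le i\le k).$$

Set $h=1-\theta^{\delta_i}$ on $C_i$, so that $h=0$ outside $S$. One round changes $h\cdot X$ by $h\cdot\xi+h(u)-h(s)$. The difference $h(u)-h(s)$ vanishes unless the round is a leak from some $C_i$ with $i\geq1$. In that case it is at least $\theta^{\delta_i-1}\mathbb 1(s=q_i)-\theta^{\delta_i}$. Summing over rounds and using Lemma 2(a),
$$K_0\sqrt T\ge\sum_{i\ge1}\theta^{\delta_i}L_{C_i}-O(T^\beta).$$
This proves (ii). If $S$ is a pool then (i) is vacuous, so assume $k\ge2$ from now on.

**A bound summed over scales.** Let $Y=(X_{C_1},\dots,X_{C_k})$. It changes by $\zeta=(\xi_{C_1},\dots,\xi_{C_k})$, plus a vector of length at most 2 when some $C_i$ leaks. By (1), the covariance of $\zeta$ has rank $k$. Sum the increments of the 1-Lipschitz function $\langle Y\rangle$. Lemma 4, Lemma 2(a) and (ii) give
$$N[(1+X_S)^{-1}]\lesssim\sqrt T+\sum_iL_{C_i}\lesssim\sqrt T.\tag{4}$$

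**Gaining a power.** Define
$$F_j=2^{-j}N[X_S\le2^j]+2^j,\qquad f_j=\tfrac12\sum_{i=0}^j2^{-i}\,\mathbb 1(X_S\le2^i).$$
We have $f_j\le1$ and $f_j\lesssim(1+X_S)^{-1}$. By (4), Lemma 3(b) applies to $f_j$ with $r=R=2^j$ and $\Phi\lesssim2^j$. It gives
$$F_0+\dots+F_j\le KF_{j+1}$$
for a constant $K$. So each partial sum of the $F_j$ is at least $2^\kappa$ times the previous one, for some $\kappa\in(0,\eta)$.

For $J=\lfloor\log_2\sqrt T\rfloor$, (4) gives $F_0+\dots+F_J\lesssim\sqrt T$. Hence $F_j\lesssim2^{\kappa j}T^{(1-\kappa)/2}$ for $j\le J$, and
$$N[(1+X_S)^{-1-\eta}]\lesssim\sum_{j\le J}2^{-\eta j}F_j+T^\beta\lesssim T^{(1-\kappa)/2}.$$
Lemma 5(a) with $C=S$ now gives (i) with exponent $(1-\kappa)/2$. ∎

*Proof of Theorem 1.* Lemma 5 now applies to the $\mathcal U$-chain. Start that chain from $\pi^*$, divide our estimates by $T$, and let $T\to\infty$. All probabilities and expectations below are stationary. Let $\lambda_C$ be the probability of a leak from $C$, so $\lambda_{\mathcal U}=0$.

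**Reduction to pools.** Lemma 5(a) gives $\pi^*(X_A=0)\lesssim\mathbb E(1+X_{\bar A})^{-1-\eta}$. If $d(A)=0$, then $X_{\bar A}=m$ and we are done. Otherwise, the event on the right of Lemma 5(c) is both a leak and an instance of $X_C=0$. With $C=\bar A$ this yields
$$\pi^*(X_A=0)\lesssim\lambda_C\lesssim\pi^*(X_C=0)\le\pi^*(X_A=0).$$

It remains to show that $\lambda_C\asymp(\log m)^{d(C)-1}/m$ for every pool $C\ne\mathcal U$. For $r\ge1$, Lemma 2(b) gives
$$\mu_C(r):=\pi^*(X_C\le r)/r\lesssim\lambda_C.\tag{5}$$
Combining (5) with Lemma 5(b) and summing over dyadic scales,
$$\Pr(\text{leak from }C,\ X_C\ge r)\lesssim r^{-\eta}\lambda_C.\tag{6}$$
Let $D$ be the parent of $C$.

**Upper bound.** We apply Lemma 3(a) to the set $D$, with exponent $\frac12$ and $f=\mathbb 1(\text{leak from }C)$. If $w\in D\setminus C$, then $C$ is a maximal pool in $\mathcal U\setminus\{w\}$, and the hypothesis is Proposition 1(ii). If $w\in C$, it follows from (3) as in the proof of Lemma 5(a). Therefore
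$$\lambda_C\lesssim\mathbb E(1+X_D)^{-1}.$$
The right side is $1/(1+m)$ if $D=\mathcal U$. Otherwise it is $\lesssim\lambda_D\log m$ by (5). Induction on depth gives $\lambda_C\lesssim(\log m)^{d(C)-1}/m$.

**Lower bound.** Write $a=X_C$ and $z=X_D$, so $a\le z$. For an integer $b\ge1$, let
$$y=\big((a-b)_+,(z-b)_+\big),\qquad V(a,z)=y_1+y_2-\langle y\rangle .$$
The function $V$ is nondecreasing and 1-Lipschitz in each variable. A leak from $C$ has $\xi_C\le0$, and likewise for $D$. So (2) gives
$$\Delta V\le\big[V(a+\xi_C,z+\xi_D)-V(a,z)\big]+\mathbb 1(\text{leak from }C,\,a\ge b)+\mathbb 1(\text{leak from }D,\,z\ge b).$$
Given the state, we bound the expectation of the bracket in three cases.

- If $a=b$ or $z=b$, it is at most 2.
- If $a<b$ and $z\ne b$, it is at most 0. On the points reachable in one step, $V$ is a concave function of $z$ alone.
- If $a>b$, it is at most $-\epsilon_0/(1+z)$ for a constant $\epsilon_0>0$, by Lemma 4 with $\zeta=(\xi_C,\xi_D)$. Indeed, for $D\ne\mathcal U$ the covariance has rank two by (1). For $D=\mathcal U$ we have $\xi_D=0$ and $y_1\le y_2$, so the expectation on the right of Lemma 4 is at least $\frac12\mathbb E\xi_C^2$.

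Since $\mathbb E\Delta V=0$, (6) gives
$$\mathbb E\big[(1+z)^{-1};\,a>b\big]\lesssim\pi^*(a=b)+\pi^*(z=b)+b^{-\eta}(\lambda_C+\lambda_D).$$
Average this over the integers $b\in(r/2,r]$, and add $\mathbb E[(r+z)^{-1};a\le r]\le\mu_C(r)$. We obtain
$$\mathbb E(r+X_D)^{-1}\lesssim\mu_C(r)+r^{-\eta}(\lambda_C+\lambda_D).\tag{7}$$

Put $r_j=m^{1/4+1/(2j)}$. We claim that for large $m$ and $j=d(C)$,
$$\mu_C(r)\gtrsim(\log m)^{j-1}/m\qquad\text{for }m^{1/4}\le r\le r_j .$$
In this range the last term of (7) is $o(1/m)$, by the upper bound. If $j=1$, the left side of (7) is at least $1/(2m)$, which proves the claim. If $j>1$, the left side is $\gtrsim\sum_R\mu_D(R)$, where $R$ runs over the powers of two in $[r_j,r_{j-1}]$. There are $\Theta(\log m)$ of these, so the claim follows by induction on $j$.

By (5), the claim gives $\lambda_C\gtrsim(\log m)^{d(C)-1}/m$. ∎

### 4.2 A Special Case: Uniform Arrivals on a Ring

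When $d=0$, the exponent depends on more than the pools. Here is a case where it can be computed.

**Theorem 2 (Explicit exponent).** *Let $\mathcal U=\mathbb Z_n$ with $n\ge4$, and let $p_{(u,v)}=n^{-2}$. Suppose every list with origin $i$ begins with $(i,i+1)$. Then*
$$\ell(m)\le m^{-\gamma_n+o(1)},\qquad\gamma_n=\frac12+\frac{\pi}{2\arccos\frac1{n-1}}\in\Big(\frac32,2\Big).$$
*Equality holds if the lists have no further entries.*

The exponent is irrational, because the only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ [10]. The upper bound applies to any grid with a Hamiltonian cycle. Under uniform arrivals, trying the next location on that cycle before the other neighbors gives loss $O(m^{-3/2})$.

Put $\nu=2-\gamma_n\in(0,\frac12)$. The following lemma is proved in Appendix A.

**Lemma 6.** *Let $S$ contain $I=\{i,i+1\}$ but not $i-1$. There is an integer $Q\ge1$ with the following property. For every large integer $K$, every $r\ge r_0(K)$, and every initial state with $x_I\le Kr$, the $S$-chain with horizon $T=QK^2r^2$ satisfies*
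$$N[X_I\le r]\asymp K^\nu r^2.$$
*The implied constants do not depend on $K$.*

*Proof of Theorem 2.* **Upper bound.** Take $S$ and $I$ as in Lemma 6, and fix $\beta\in(\nu/2,\frac12)$. Apply Lemma 3(b) with $R=Kr$. For $K$ large in terms of $\beta$, every horizon $T$, and $r\ge r_0$,
$$N[X_I\le r]\le(2K)^{2\beta-2}\big(N[X_I\le2Kr]+K^2r^2\big).$$
So $G(r)=r^{2\beta-2}N[X_I\le r]$ satisfies $G(r)\le G(2Kr)+O(r^{2\beta})$. Also $G(r)\le T^\beta$ for $r\ge\sqrt T$. Iterating gives $G(r)\lesssim T^\beta$ for all $r\ge1$, and hence
$$N[(1+X_S)^{2\beta-2}]\le N[(1+X_I)^{2\beta-2}]\lesssim T^\beta\log(2T).\tag{8}$$

Let $A$ be a pair of consecutive locations. Every $S$ with $A\subseteq S\ne\mathcal U$ contains a suitable $I$, namely the first two locations of the maximal run in $S$ containing $A$.

We claim that each such $S$-chain has $N[X_A=0]\lesssim T^\beta$ for all $\beta\in(\nu/2,\frac12)$. This follows by induction on $|S|$, from Lemma 3(a) with $C=S$ and from (8). The logarithm is absorbed because $\beta$ is arbitrary. One more use of Lemma 3(a), with $C=S=\mathcal U$, gives $\pi^*(X_A=0)\lesssim m^{2\beta-2}$. Let $\beta\downarrow\nu/2$.

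**Lower bound.** Give the same request to two states $x\le x'$, where $x'$ may have infinite coordinates. If the servers differ, then the server in $x'$ is nonempty in $x'$ and empty in $x$. So the order is preserved. In particular, on $I$ the real chain stays below the $I$-chain started from the same values.

Run the real chain from $\pi^*$ for $QK^2r^2$ rounds. For any $\epsilon>0$ and $K$ large, Lemma 6 gives
$$\pi^*(X_I\le r)\ge K^{\nu-2-\epsilon}\,\pi^*(X_I\le Kr)\qquad(r\ge r_0).$$
Iterating up to scale $m$ gives $\pi^*(X_I\le r_0)\gtrsim m^{-\gamma_n-\epsilon}$. By Lemma 2(c), the same bound holds for $\pi^*(X_I=0)$. ∎

### 4.3 A Lower Bound on the Loss

**Theorem 3 (Polynomial lower bound).** *If some list omits a location, then $\ell(m)=\Omega(m^{-K})$ for some constant $K$.*

*Proof.* Whenever $X_w>0$, a request with origin $w$ is served from $w$, so $\Delta X_w\le\xi_w$. Considering the last time $w$ was empty, we get in every $S$-chain
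$$X_w(t)\le\max\Big\{X_w(0)+M_w(t),\ 1+\max_{t'\le t}\big(M_w(t)-M_w(t')\big)\Big\}.\tag{9}$$

Let $A\ne\mathcal U$ be the set of entries of a list. By (1), $(\xi_w)_{w\in A}$ has nonsingular covariance. Consider the event that $|M_w(t)+2t/r|\le r/(4n)$ for all $w\in A$ and $t\le r^2$. By Donsker's theorem and the full support of Wiener measure, its probability is at least some $\epsilon>0$ for all large $r$.

On this event, $X_A(0)\le2r$ implies $X_A(r^2)\le n+r/2\le r$, by (9). Hence $\pi^*(X_A\le r)\ge\epsilon\,\pi^*(X_A\le2r)$ for all large $r$. Iterate $O(\log m)$ times and apply Lemma 2(c). ∎

## 5 RAND($\phi$) on the Grid

A *compass order* is an ordering of north, east, south and west that is used at every location. Directions that leave the grid are skipped. The *clockwise* order is N, E, S, W. Following [1], a *hot spot* is a location $u^*$ with $p_{(u^*,u)},p_{(u,u^*)}>0$ for all $u\ne u^*$.

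**Theorem 4.** *Consider RAND($\phi$) on a grid with at least three rows and three columns.*

- *(a) Every compass order has $\ell(m)=\Omega(1/m)$. If all $p_{(u,v)}>0$, then $\ell(m)=\Theta(1/m)$.*
- *(b) If there is a hot spot, then $\ell(m)=O(\log^4m/m)$. On every grid with at least 8 rows and 5 columns, the clockwise order attains this bound for a symmetric demand.*
- *(c) If there are $a\ge4$ rows and every trip ends at a neighbor of its origin, the clockwise order has $\ell(m)=\Omega(\log^{a-4}m/m)$.*
- *(d) If each request uses a fresh uniformly random order, then $\ell(m)=O(m^{-1-\eta})$ for some $\eta>0$. The same holds for a compass order when the grid is wrapped into a torus.*

Parts (a) and (d) show that the simplifying assumption in [1] that every location has four neighbors changes the order of the loss.

*Proof.* Let $(i,j)$ be the location $i$ rows from the north edge and $j$ columns from the east edge.

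(a) Up to rotations and reflections there are three compass orders. The first two stages of Definition 2 create the following pools, whatever the demand.

| Order | First stage | Second stage |
|---|---|---|
| N, E, S, W | $\{(0,0),(1,0)\}$ | $\{(0,0),(1,0),(2,0),(0,1)\}$ |
| N, E, W, S | $\{(0,0),(0,1)\}$ | $\{(0,0),(0,1),(0,2),(1,0)\}$ |
| N, S, E, W | $\{(0,j),(1,j)\}$ for each $j$ | $\{0,1,2\}\times\{0,1\}$ |

Each second-stage pool is proper and contains the list of $(0,0)$, so $d\ge1$. If all $p_{(u,v)}>0$, a proper pool containing a list has every outside location as an exit. Its parent is then $\mathcal U$, so $d=1$.

(b) Suppose $C_1\subsetneq\dots\subsetneq C_5$ are proper pools containing a list. The hot spot lies in $C_1$ or is an exit of $C_1$, so $u^*\in C_2$.

A pool that contains $u^*$ but not all its neighbors has a missing neighbor as an exit. So each step up the tree from $\{u^*\}$ adds a neighbor of $u^*$, until none is missing. Thus $C_2$ contains at least one neighbor and $C_5$ contains them all. Every location outside $C_5$ is then an exit, and the parent of $C_5$ is $\mathcal U$. Hence $d\le5$.

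For tightness, take $u^*=(5,1)$ and $p_{(u^*,u)}=p_{(u,u^*)}=1/(2n-2)$ for $u\ne u^*$. Under the clockwise order, the arcs from singletons lead north to the top row and then east to the corner. So there is only one non-singleton part at each stage. The next pool is obtained by adding its exits and the paths from them.

Each of these pools occupies a top segment of each column. Listing the segment lengths from the east, the successive pools are
$$(2),\quad(3,1),\quad(4,6),\quad(6,6,4),\quad(7,7,5,3),\quad(8,8,6,4,2).$$
The last five are proper and contain the list of $(0,0)$, so $d=5$.

(c) The pools grow by the same rule, but now every exit is adjacent to the current pool. So the pool created at stage $k$ lies in the top $k+1$ rows. For $2\le k\le a-2$ it is proper and contains the list of $(0,0)$. Hence $d\ge a-3$.

(d) With a fresh random order, every neighbor of $u$ is an exit of $\{u\}$, so the first stage merges everything. On the torus, the first stage merges each line parallel to the first direction of $\phi$. The exits of a line lie in the next line on a fixed side, so the second stage merges everything. In both cases no proper pool contains a list, and $d=0$. ∎

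## 6 Conclusions & Future Research

Whether borrowing helps a large fleet is decided by the tree of pools. If no proper pool contains a rider's whole list, the loss beats $1/m$ by a power of $m$. Otherwise it is at least of order $1/m$, and each further level of nesting costs a logarithm. Randomizing the search order is enough to reach the good case on a grid.

Three questions remain. We have not found the exact exponent for a fresh random order. We do not treat grids that grow with the fleet, or estimate the fleet size at which the logarithms become visible. Finally, the greedy policy of [1] orders neighbors by their numbers of drivers, so it is not a list policy and needs a separate analysis.

## Appendix A: Missing Proofs in Main Sections

**Proof of Lemma 1.** Suppose not. Then some nonempty family $\mathcal F\subseteq\{C_1,\dots,C_k\}$ has a union $W$ that contains all exits of its members. Consider the first stage at which a member of $\mathcal F$ is merged.

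At the start of that stage, every part that meets $W$ is contained in a member of $\mathcal F$. The exits of such a part lie in $W$. This holds by assumption if the part is a member, and otherwise because its parent is contained in a member. So the component into which that member is merged lies in $W\subseteq S$. Its union is a larger pool in $S$, contradicting maximality. ∎

**Proof of Lemma 2.** (a) Let $M^*=\max_{t\le T}\|M(t)\|_1$. By the pathwise bound (9), no coordinate rises more than $1+2M^*$ above its initial value. By (2), $X_S(t)-X_S(0)\ge-M^*$. Since $\|y\|_1=2\sum_w(y_w)_+-\sum_wy_w$,
$$\|X(t)-X(0)\|_1\le2n(1+2M^*)+M^*.$$
Doob's inequality gives $\mathbb EM^*\lesssim\sqrt T$.

(b) Let $g(z)=-((r+1-z)_+)^2$. It is concave and nondecreasing, and its unit increments on $z\ge-1$ are at most $2r+3$. By (2),
$$\mathbb E[\Delta g(X_C)\mid X]\le-\mathbb E[\xi_C^2]\,\mathbb 1(X_C\le r)+(2r+3)\Pr(\text{leak from }C\mid X).$$
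The total change in $g(X_C)$ is at least $-(r+1)^2$, and $\mathbb E\xi_C^2>0$ by (1). Sum over rounds.

(c) From a state with $X_C\le R$, consider the following requests. First, bring a driver to $q$ along a path of the demand graph, taking it from outside $S$ if $S\ne\mathcal U$. Next, move each driver in $C$ along such a path until it first leaves $C$. Finally, issue a request that has $q$ as its exit from $C$.

The last round has $X_C=0$, $u\in C$ and $s=q$. The sequence has length at most $k=n(R+1)+1$, and its probability is bounded below in terms of $R$. Sum over starting rounds $t<T-k$. Each final round is counted at most $k$ times, and the omitted starting rounds contribute at most $k$. ∎

**Proof of Lemma 3.** Assign to each state $x$ a radius $\rho(x)\ge0$ and a planned length $l(x)=1+\lfloor\rho(x)^2/(4K_0^2)\rfloor$. Cut time into consecutive blocks. A block that starts at $x$ ends after $l(x)$ rounds, or as soon as the state is at $\ell_1$-distance more than $\rho(x)$ from $x$. By Lemma 2(a) and Markov's inequality, it reaches its planned length with probability at least $\frac12$.

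Suppose $g\ge0$ is such that the expected count in a block from $x$ is at most $l(x)g(y)$, for all $y$ within distance $\rho(x)$ of $x$. That count is then at most twice the expected sum of $g$ over the block. So blocks planned to end by time $T$ contribute at most $2N[g]$.

Any other block that starts before $T$ is the last one with conditional probability at least $\frac12$. The expected number of these remaining blocks is therefore at most 2.

(a) Take $\rho(x)=x_C/(2n)$, so $l(x)\asymp(1+x_C)^2$. If $x_C=0$, the block is a single round. Otherwise, the fullest location of $C$ in $x$ stays nonempty during the block, and $X_C$ stays in $[x_C/2,3x_C/2]$. In both cases the expected sum of $f\,\mathbb 1(X_C\ge r)$ is $\lesssim l(x)^\beta$, and it is zero unless $x_C\ge2r/3$. So $g(y)$ can be a constant times $(1+r+y_C)^{2\beta-2}$. Each remaining block contributes $O(T^\beta)$ before time $T$.

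(b) Take $\rho(x)=R$ if $x_C\le r$, and $\rho(x)=0$ otherwise. Blocks of the second kind contribute nothing. Blocks of the first kind have $R^2/(4K_0^2)\le l(x)\le R^2$. So we can take $g(y)=4K_0^2\Phi R^{-2}\,\mathbb 1(y_C\le2R)$. Each remaining block contributes at most $\Phi$. ∎

**Proof of Lemma 4.** Let $\vartheta$ be the angle between $P=(1,y)$ and $P'=(1,y+\zeta)$. Then
$$|P'|-\frac{P'\cdot P}{|P|}=|P'|(1-\cos\vartheta)\ge\frac{|P'|\sin^2\vartheta}2=\frac{|\zeta|^2-(\zeta\cdot y)^2/\langle y\rangle^2}{2|P'|}.$$
Take expectations, using $\mathbb EP'=P$ and $|P'|\lesssim|P|=\langle y\rangle$. The expected numerator is at least the trace of the covariance minus its largest eigenvalue. ∎

**Proof of Lemma 6.** We prove the estimate for a diffusion and then transfer it to the chain.

*The diffusion.* Let $B$ be a planar Brownian motion with the covariance of $(\xi_i,\xi_{i+1})$. Its coordinates have equal variances and correlation $-1/(n-1)$. Define $Z$ in the quadrant by
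$$Z_1=z_1+B_1+\Lambda_1,\qquad Z_2=z_2+B_2-\Lambda_1+\Lambda_2.\tag{10}$$
Here $\Lambda_1$, and then $\Lambda_2$, is the one-dimensional Skorokhod regulator, which for an input $W$ equals $\max_{t'\le t}(-W(t'))_+$. The map $z+B\mapsto Z$ is Lipschitz in the uniform norm.

Let $\omega=\arccos\frac1{n-1}$, so that $\nu=\frac32-\frac\pi{2\omega}$. The linear map $z\mapsto z_1(\cos\omega,\sin\omega)+z_2(1,0)$ makes $B$ isotropic. It sends the quadrant to the wedge $0\le\vartheta\le\omega$, in polar coordinates $(\rho,\vartheta)$. Set
$$\psi=\rho^\nu\cos(\nu\vartheta-\omega/2).$$
This function is harmonic, with $\psi\asymp|z|^\nu$ and $|\nabla\psi|\asymp|z|^{\nu-1}$.

Its derivative in the direction of angle $\alpha$ is $\nu\rho^{\nu-1}\cos((\nu-1)\vartheta-\omega/2+\alpha)$. The reflection directions are $\alpha=(\pi+\omega)/2$ on the side $\vartheta=0$, and $\alpha=0$ on the side $\vartheta=\omega$. The derivative vanishes in both cases.

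Let $\chi\ge0$ be continuous with compact support in $(0,\infty)$, and put $g(y)=\int\chi(b)(y-b)_+\,db$. Itô's formula gives
$$\mathbb E\int_0^t\chi(\psi(Z))\,|Z|^{2\nu-2}\,dt'\asymp\mathbb Eg(\psi(Z(t)))-g(\psi(z)).$$
Fix $b_0>0$ and let $\chi(b)$ increase to $b^{2/\nu-2}\,\mathbb 1(0<b<b_0)$. Since $Z_1$ spends no time at zero, the left side becomes comparable to the expected time with $\psi(Z)<b_0$. The limiting $g$ is a positive multiple of $y$ plus a bounded function.

For $\|z\|_1\le\sqrt t$ we have $\mathbb E\psi(Z(t))\asymp t^{\nu/2}$. The upper bound follows from the Lipschitz property, and the lower bound from $Z_1\ge B_1$. Take $t=QK^2$ and $\|z\|_1\le K$. For a large fixed $Q$, this gives $\mathbb E\psi(Z(t))-\psi(z)\asymp K^\nu$. So for large $K$, the expected time up to $QK^2$ that $Z$ spends in any fixed ball about the origin is $\asymp K^\nu$.

*The chain.* The only pools are the singletons and $\mathcal U$. Call a round exceptional if two locations of $S$ are empty. By Proposition 1(i), the expected number of exceptional rounds is $o(\sqrt T)$, uniformly in the initial state.

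In every other round the server is $u$ or $u+1$, and $i-1$ is never empty. So in those rounds $(X_i,X_{i+1})$ follows (10) with $M$ in place of $B$. Here $\Lambda_1$ and $\Lambda_2$ count requests whose origin, $i$ or $i+1$ respectively, is empty. Each counter increases only in a round that leaves its coordinate at most 1, so it is within 1 of the Skorokhod regulator of its input.

Thus $(X_i,X_{i+1})$ differs from the image of $(x_i+M_i,\,x_{i+1}+M_{i+1})$ under the map (10) by $O(1+\#\text{exceptional rounds})$. Scale space by $r$ and time by $r^2$. By Donsker's theorem, the pair converges to $Z$ along every sequence of initial states for which $(x_i,x_{i+1})/r$ converges.

Finally, sandwich the indicator of the unit $\ell_1$-ball between continuous functions that equal 1 on the ball of radius $\frac12$ and vanish outside the ball of radius 2. The estimate for $Z$ and the compactness of $\{\|z\|_1\le K\}$ give the lemma. ∎
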